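# A First-Moment Proof of the Error Bound for Conditional Generative Modeling on Multiple Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of multi-source training developed by Wang et al. (2025) rests on one theorem: conditional maximum likelihood estimation has average total variation error at most $3\sqrt{\log(N/\delta)/n}$ with probability $1-\delta$, where $N$ is an upper bracketing number. The usual proofs of such bounds control a Hellinger affinity and then convert it to total variation. This paper shows that both steps can be omitted. A likelihood ratio is the product of two truncated ratios, and their first moments already give the total variation distance. Markov's inequality for these two factors proves the theorem in a few lines, with its original hypotheses and constant. The proof uses no auxiliary divergence, no Cauchy–Schwarz inequality and no Jensen inequality. Short derivations of the Gaussian, autoregressive and energy-based instantiations are included.

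## 1 Introduction

Generative models are commonly fitted to data pooled from many sources, with the source supplied as a condition. Wang et al. (2025) gave a statistical account of this practice. Their main result, Theorem 3.2, bounds the average total variation (TV) error of conditional maximum likelihood estimation (MLE) in terms of an upper bracketing number. They derive from it their error bounds for both multi-source and single-source training.

That theorem measures error and complexity in $L^1$. Its proof, like the other proofs of this bound known to us, works with square roots of densities. It bounds a Hellinger affinity and returns to $L^1$ through the Cauchy–Schwarz inequality. This suggests a question: *can the TV error be read directly from the likelihood ratio?*

The main contribution of this paper is a proof that does so (Section 3). Suppose a density $p$ is at TV distance $t$ from the true density $p^*$. Then

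$$
\frac{p}{p^*}=\frac{\min(p,p^*)}{p^*}\cdot\frac{\max(p,p^*)}{p^*},
$$

and under $p^*$ the two factors have means at most $1-t$ and $1+t$. By Markov's inequality, their products over $n$ samples rarely exceed $(1-t)^n$ and $(1+t)^n$ by a large factor. The likelihood ratio therefore rarely exceeds $(1-t^2)^n$ by a large factor. At the MLE it is at least one, which forces $t$ to be small. Nothing here needs the numerator to be normalized, so passing to an upper bracket only adds $1/n$ to each mean.

The factorization is classical and underlies the inequality of Bretagnolle and Huber (1979). The step taken here is to apply it on the sample and bound the two factors separately. Section 5 compares the result with earlier proofs, and with the shortest form of the Hellinger argument that we know.

As a complement, Section 4 recovers the three instantiations of Wang et al.: Gaussian estimation, autoregressive models (ARMs) and energy-based models (EBMs). Results carry the same numbers as in their paper. The complete proof of the main theorem is Appendix A.1, and it does not depend on Section 4.

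## 2 Problem formulation

**Elementary notations.** Write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. Logarithms are natural and functions are measurable. Integrals over the data space $\mathscr X$ use a fixed $\sigma$-finite measure, so discrete and continuous data are both covered. The notation $\tilde{\mathcal O}$ hides factors logarithmic in $n$, $1/\delta$ and the model sizes.

### 2.1 Data from multiple sources

A label $Y\in\mathscr Y=[K]$ is drawn from a fixed distribution. Given $Y=y$, the observation $X$ has density $p^*(\cdot\mid y)$. The dataset consists of $n$ independent copies $(x_i,y_i)$ of $(X,Y)$.

Conditional densities are regarded as functions on $\mathscr X\times\mathscr Y$. The *mass* of a nonnegative function $g$ on this space is

$$
m(g)=\mathbb E_Y\int_{\mathscr X}g(x,Y)\,dx .
$$

Every conditional density has mass one.

### 2.2 Conditional generative modeling

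Given a space $\mathcal P$ of conditional densities, an MLE is any maximizer $\hat p\in\mathcal P$ of

$$
\mathcal L(p)=\prod_{i=1}^n p(x_i\mid y_i).
$$

**Multi-source and single-source training.** In $\mathcal P^{\rm multi}$, source $k$ has density $p_{\phi_k,\psi}(\cdot\mid k)$, with its own parameter $\phi_k\in\Phi$ and a common parameter $\psi\in\Psi$. In $\mathcal P^{\rm single}$, it has density $p_{\phi_k,\psi_k}(\cdot\mid k)$, and $\psi_k\in\Psi$ may also vary with $k$. Maximizing over the second space amounts to fitting each source separately. The two estimators are denoted by $\hat p^{\rm multi}$ and $\hat p^{\rm single}$.

**Evaluation.** The *average TV error* of a conditional density $p$ is

$$
\mathcal R(p)=\mathbb E_Y\big[\mathrm{TV}\big(p(\cdot\mid Y),p^*(\cdot\mid Y)\big)\big]=\tfrac12\,m(|p-p^*|).
$$

## 3 Provable guarantee from first moments

This section states the general error bound and its consequence for the two training strategies.

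### 3.1 Complexity of the conditional distribution space

**Definition 3.1** (Upper bracketing number; Wang et al., 2025). A finite set $\mathcal B$ of functions on $\mathscr X\times\mathscr Y$ is an *$\epsilon$-upper bracket* of $\mathcal P$ if each $p\in\mathcal P$ has some $q\in\mathcal B$ with

$$
q\ge p\ \text{ everywhere},\qquad \int_{\mathscr X}\big(q(x,y)-p(x\mid y)\big)\,dx\le\epsilon\ \text{ for every }y .
$$

The least size of such a set is $\mathcal N_{[]}(\epsilon;\mathcal P)$, taken to be infinite if there is none.

### 3.2 Guarantee for conditional MLE

**Theorem 3.2** (Average TV error bound of Wang et al., proof in Appendix A.1). *Let $\mathcal P$ be any space of conditional densities containing $p^*$, let $\hat p$ be an MLE in $\mathcal P$, and put $N=\mathcal N_{[]}(1/n;\mathcal P)$. For every $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$
\mathcal R(\hat p)\le 3\sqrt{\frac1n\Big(\log N+\log\frac1\delta\Big)} .
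$$

The proof gives more. On one event of probability at least $1-\delta$, every $p\in\mathcal P$ satisfies

$$
n\,\mathcal R(p)^2\le \log\frac{\mathcal L(p^*)}{\mathcal L(p)}+2\log\frac{2N}{\delta}+3. \tag{1}
$$

Thus all maximizers are covered at once. An approximate maximizer pays only its log-likelihood deficit.

The next statement compares the two strategies. Let $\mathcal P_k=\{p_{\phi,\psi}(\cdot\mid k):\phi\in\Phi,\psi\in\Psi\}$ be the model for source $k$ alone.

**Proposition 3.3** (Complexity under parameter sharing, proof in Appendix A.2). *For every $\epsilon>0$,*

$$
\mathcal N_{[]}(\epsilon;\mathcal P^{\rm multi})\le\mathcal N_{[]}(\epsilon;\mathcal P^{\rm single})\le\prod_{k=1}^K\mathcal N_{[]}(\epsilon;\mathcal P_k).
$$

When $p^*\in\mathcal P^{\rm multi}$, Theorem 3.2 applies to both estimators, and the multi-source guarantee is at least as sharp.

## 4 Instantiations

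The following rates are due to Wang et al. (2025). Throughout this section $p^*\in\mathcal P^{\rm multi}$ and $0<\delta\le1/2$. Each bound holds with probability at least $1-\delta$.

### 4.1 Gaussian distributions

Source $k$ is Gaussian on $\mathbb R^d$ with identity covariance and mean $(\phi_k,\psi)$, where $\Phi=[-B,B]^{d_1}$ and $\Psi=[-B,B]^{d-d_1}$.

**Theorem 4.1** (Gaussian estimation, proof in Appendix B).

$$
\mathcal R(\hat p^{\rm multi})=\tilde{\mathcal O}\Big(\sqrt{\tfrac{(K-1)d_1+d}{n}}\Big),\qquad
\mathcal R(\hat p^{\rm single})=\tilde{\mathcal O}\Big(\sqrt{\tfrac{Kd}{n}}\Big).
$$

### 4.2 Conditional ARMs

**Definition 4.2** (Multilayer perceptrons). The class $\mathcal F(L,W,S,B)$ of MLPs consists of the maps $h_0\mapsto h_L$ given by $h_1=A_1h_0+b_1$ and $h_l=A_l\,\mathrm{ReLU}(h_{l-1})+b_l$ for $2\le l\le L$. All layers, including input and output, have width at most $W$. At most $S$ weights and biases are nonzero, and all lie in $[-B,B]$.

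Let $\mathscr X=[M]^D$. An ARM has the following parameters:

- embeddings $V_Y\in[0,1]^{K\times d_e}$ and $V_X\in[0,1]^{M\times d_e}$;
- encoder parameters $A_0\in[-B,B]^{D\times d_e}$ and $b_0\in[-B,B]^D$;
- an MLP $f:\mathbb R^D\to\mathbb R^M$ in $\mathcal F(L,W,S,B)$.

Put $e_1=V_Y[y,:]$ and $e_j=V_X[x_{j-1},:]$ for $2\le j\le D$. With $\sigma$ the logistic sigmoid, set $v_j=\sigma(\langle A_0[j,:],e_j\rangle+b_0[j])$ and

$$
p(x\mid y)=\prod_{j=1}^D\mathrm{softmax}\big(f(v_1,\dots,v_j,0,\dots,0)\big)[x_j].
$$

Here $\phi_k=V_Y[k,:]$, and $\psi$ collects the other parameters.

**Theorem 4.3** (ARMs, proof in Appendix C).

$$
\mathcal R(\hat p^{\rm multi})=\tilde{\mathcal O}\Big(\sqrt{\tfrac{L(S+D+(D+M+K)d_e)}{n}}\Big),\qquad
\mathcal R(\hat p^{\rm single})=\tilde{\mathcal O}\Big(\sqrt{\tfrac{KL(S+D+(D+M+1)d_e)}{n}}\Big).
$$

### 4.3 Conditional EBMs

Let $\mathscr X=[0,1]^D$. An EBM has an embedding $V\in[0,1]^{K\times d_e}$ and a scalar MLP $f\in\mathcal F(L,W,S,B)$, and its density is

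$$
p(x\mid y)=\frac{e^{-f(x,V[y,:])}}{\int_{\mathscr X}e^{-f(s,V[y,:])}\,ds}.
$$

Here $\phi_k=V[k,:]$, and $\psi$ consists of the MLP parameters.

**Theorem 4.4** (EBMs, proof in Appendix C).

$$
\mathcal R(\hat p^{\rm multi})=\tilde{\mathcal O}\Big(\sqrt{\tfrac{L(S+Kd_e)}{n}}\Big),\qquad
\mathcal R(\hat p^{\rm single})=\tilde{\mathcal O}\Big(\sqrt{\tfrac{KL(S+d_e)}{n}}\Big).
$$

## 5 Related works

**Guarantees for MLE.** Hellinger rates under bracketing conditions are classical (Wong and Shen, 1995; van de Geer, 2000). One-sided brackets appear in Barron et al. (1999) and in Zhang (2006), who combines them with fractional moments of the likelihood ratio. Ge et al. (2024) prove the unconditional form of Theorem 3.2 with the same constant, and Wang et al. (2025) adapt that proof. Other short treatments include Huang et al. (2023, Appendix H), K. Wang et al. (2023, Appendix E) and Nguyen and Ho (2026, Lemma 10). These also work with the Hellinger affinity or distance.

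**Comparison with the shortest Hellinger argument.** Some of the length of the proof in Wang et al. (2025) can be removed without changing its method, so a fair benchmark is a compressed version. The shortest one we know applies Markov's inequality to the square root of the likelihood ratio of a bracket function $q$. This produces the affinity $m(\sqrt{qp^*})$, which is then bounded by Le Cam's argument (see Tsybakov, 2009, Lemma 2.3):

$$
m\big(\sqrt{qp^*}\big)^2=m\Big(\sqrt{(q\wedge p^*)(q\vee p^*)}\Big)^2\le m(q\wedge p^*)\,m(q\vee p^*).
$$

It remains to evaluate the two masses on the right. Appendix A.1 obtains those masses directly as first moments, so its ingredients are a proper subset of those of the compressed proof.

| Ingredient | Wang et al. (2025) | Compressed Hellinger proof | This paper |
|---|---|---|---|
| Markov's inequality and a union bound | yes | yes | yes |
| A pointwise factorization | difference of squares | min times max | min times max |
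| Square-root likelihood ratio and affinity | yes | yes | no |
| Cauchy–Schwarz inequality | yes | yes | no |
| Decomposition of the squared TV distance | yes | no | no |
| Jensen's inequality over labels | yes | no | no |

**Origins of the ingredients.** The classical proof of $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ splits a density ratio into the same two truncations and applies Jensen's inequality to the logarithm of each (Bretagnolle and Huber, 1979; see Canonne, 2022). It is the closest antecedent of Appendix A.1, which can be viewed as its finite-sample counterpart. Markov's inequality for a likelihood ratio is the no-hypercompression inequality of coding theory (Grünwald, 2007). Zhang (2006, Theorem 3.2) also uses two modified likelihood ratios per model, together with a Taylor expansion, to control a fixed test function. We are not aware of an earlier MLE analysis that bounds the two truncations separately.

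**Bracketing of specific models.** Appendices B and C measure an upper bracket by its excess mass, as in Zhang (2006, Definitions 3.1 and 3.2). Rounding network weights is standard (see Suzuki, 2019). Inflating a rounded ARM or EBM to obtain a bracket is the construction of Wang et al. (2025). Only its verification is shortened here.

## 6 Conclusion and discussion

The average TV bound for conditional MLE follows from the first moments of two truncated likelihood ratios. The proof keeps the hypotheses, bracket scale, confidence range and constant of the original theorem. It requires neither bounded likelihood ratios nor a common support, and it never uses the finiteness of the label space.

The direct route has two costs. The union bound runs over $2N$ functions in place of $N$, which the stated constant absorbs. The argument also yields no Hellinger bound along the way. Theorem 3.2 and its instantiations do not need one, but the classical method remains appropriate when Hellinger error is the goal.

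## A Proofs for Section 3

### A.1 Proof of Theorem 3.2

We may assume $N<\infty$. Let $\mathcal B$ be a $1/n$-upper bracket of size $N$. By minimality, each member dominates a density and so is nonnegative.

**First moments.** For $g\ge0$, put $\Lambda(g)=\prod_{i=1}^n g(x_i,y_i)/p^*(x_i\mid y_i)$. The denominators are almost surely positive, and independence gives $\mathbb E\Lambda(g)=m(g\mathbf 1_{p^*>0})^n\le m(g)^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\Lambda(g)\le\frac{2N}{\delta}\,m(g)^n\qquad\text{for all }g\in\{q\wedge p^*,\ q\vee p^*:q\in\mathcal B\}. \tag{2}
$$

(If $m(g)=0$, then $\Lambda(g)=0$ almost surely.)

**Multiplying the two bounds.** Take any $p\in\mathcal P$, let $t=\mathcal R(p)$, and let $q\in\mathcal B$ be a bracket function for $p$. The functions $p\wedge p^*$ and $p\vee p^*$ equal $\frac12(p+p^*\mp|p-p^*|)$, so their masses are $1-t$ and $1+t$. Replacing $p$ by $q$ raises each function by at most $q-p$, and hence each mass by at most $1/n$. Since $qp^*=(q\wedge p^*)(q\vee p^*)$, on the event (2) we have

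$$
\Lambda(p)\le\Lambda(q)=\Lambda(q\wedge p^*)\,\Lambda(q\vee p^*)
\le\Big(\frac{2N}{\delta}\Big)^2\Big(\big(1+\tfrac1n\big)^2-t^2\Big)^n
\le\Big(\frac{2N}{\delta}\Big)^2e^{3-nt^2}.
$$

The last step uses $(1+1/n)^2\le1+3/n$ and $1+u\le e^u$. This is (1).

Finally, $\Lambda(\hat p)\ge1$ because $p^*\in\mathcal P$. As $4e^3<2^7\le(N/\delta)^7$, it follows that

$$
e^{n\mathcal R(\hat p)^2}\le4e^3(N/\delta)^2\le(N/\delta)^9 ,
$$

which is the claimed bound. $\square$

### A.2 Proof of Proposition 3.3

Since $\mathcal P^{\rm multi}\subseteq\mathcal P^{\rm single}$, an upper bracket of the larger space is also one of the smaller. For the second inequality, take an $\epsilon$-upper bracket $\mathcal B_k$ of each $\mathcal P_k$. The functions $(x,k)\mapsto q_k(x)$, with $(q_1,\dots,q_K)\in\prod_k\mathcal B_k$, form an $\epsilon$-upper bracket of $\mathcal P^{\rm single}$. $\square$

## B Proof for Section 4.1

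Cut $[-B,B]$ into $\lceil2Bdn\rceil$ intervals of length at most $1/(dn)$. This divides the multi-source parameter cube, of dimension $(K-1)d_1+d$, into cells. Within a cell, coordinate $j$ of the mean of source $k$ ranges over an interval $I_{kj}$.

Let $\gamma$ be the standard normal density. Every model in the cell is dominated by

$$
q(x,k)=\prod_{j=1}^d\gamma\big(\mathrm{dist}(x_j,I_{kj})\big),
$$

and

$$
\int q(x,k)\,dx=\prod_{j=1}^d\Big(1+\frac{|I_{kj}|}{\sqrt{2\pi}}\Big)\le e^{1/(2n)}\le1+\frac1n .
$$

Hence $\mathcal N_{[]}(1/n;\mathcal P^{\rm multi})\le\lceil2Bdn\rceil^{(K-1)d_1+d}$. The case $K=1$ and Proposition 3.3 give $\mathcal N_{[]}(1/n;\mathcal P^{\rm single})\le\lceil2Bdn\rceil^{Kd}$. Theorem 3.2 now yields Theorem 4.1. $\square$

## C Proofs for Sections 4.2 and 4.3

The two models are treated together. Let $r$ count the parameters outside the MLP, so that $r=D+(D+M+K)d_e$ for ARMs and $r=Kd_e$ for EBMs. Pad the hidden layers with zeros to width $W$. The MLP then has at most $T=LW(W+1)$ parameter positions. Set

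$$
C=(B\vee1)(W+1),\qquad H=C^L\big(L+d_e(B+1)+1\big),\qquad \eta=\frac1{4DHn}.
$$

**Rounding the parameters.** Round every parameter of a model $p$ toward zero to a multiple of $\eta$, and call the resulting model $p'$. This preserves the range and sparsity constraints.

Let $\Delta_l$ be the largest resulting change in a coordinate of $h_l$, over all data, labels and, for ARMs, positions. The coordinates of the MLP input lie in $[0,1]$. They satisfy $\Delta_0\le(d_e(B+1)+1)\eta$ in both models, using for ARMs that $\sigma$ is $1$-Lipschitz. Induction on $l$ gives $\|h_l\|_\infty\le C^l$ and

$$
\Delta_l\le WB\,\Delta_{l-1}+\eta\,(WC^{l-1}+1)\le C\Delta_{l-1}+\eta C^l .
$$

Therefore $\Delta_L\le C^L(\Delta_0+L\eta)\le H\eta=1/(4Dn)$.

**Constructing the bracket.** If logits or energies change uniformly by at most $\Delta_L$, a normalized exponential changes by a factor of at most $e^{2\Delta_L}$. An ARM has $D$ such factors and an EBM has one. In both cases

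$$
p\le e^{1/(2n)}p'\le(1+1/n)\,p' .
$$

The right side integrates to $1+1/n$ for each label. The functions $(1+1/n)p'$ thus form a $1/n$-upper bracket.

**Counting.** A rounded parameter takes at most $G=1+2(B\vee1)/\eta$ values, and $\log G=\tilde{\mathcal O}(L)$. A rounded MLP is specified by a list of $S$ position–value pairs, with zero values allowed. Consequently,

$$
\log\mathcal N_{[]}(1/n;\mathcal P^{\rm multi})\le S\log(TG)+r\log G=\tilde{\mathcal O}\big(L(S+r)\big).
$$

By Proposition 3.3, $\log\mathcal N_{[]}(1/n;\mathcal P^{\rm single})$ is at most $K$ times this bound evaluated at $K=1$. Substituting the two values of $r$ and applying Theorem 3.2 proves Theorems 4.3 and 4.4. $\square$
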